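# The Cost of the k-th Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pattern ordering of Mielikäinen and Mannila lists patterns so that each one reduces the error of frequency estimation as much as possible. It is defined for a collection that has already been mined. We ask how the cost of a pattern grows with its position in the ordering when only the data set is given. We consider the collection of all itemsets (no frequency threshold), estimation by the largest known superset frequency, and the mean absolute error. In this setting the first $k$ patterns can be computed exactly in time $2^kN^{O(\log k)}$, where $N$ is the number of rows plus the number of items. For fixed $\varepsilon>0$, a randomized algorithm avoids the factor $2^k$ and achieves in every prefix a fraction $1-1/e-\varepsilon$ of the best possible decrease of the error. We prove matching conditional lower bounds. Under the Exponential Time Hypothesis (ETH) the exponent of the exact algorithm cannot be made $o(\log k)$, and under randomized ETH its factor $2^k$ cannot be made $2^{o(k)}$. Under Gap-ETH the logarithmic exponent is needed to achieve any constant fraction.

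## 1 Introduction

A user who is given an ordered collection of patterns will usually read only its beginning. Mielikäinen and Mannila [1] therefore proposed to put in each position the pattern that most improves the frequency estimates of the whole collection. Their algorithm takes the collection as its input, so the collection must be mined first. This can take exponential time even if only closed sets are kept and only ten patterns are wanted. For example, the $m$ rows obtained by deleting one item from an $m$-element set have $2^m-1$ closed sets of positive frequency.

They end by asking whether discovery and ordering can be combined. They regard an exact combination as impossible and suggest looking for competitive guarantees instead.

In this paper we ask a quantitative question: given only the data, what does it cost to reach position $k$ of the ordering? We use the estimation method and the loss function of the experiments in [1], and we let every itemset be a pattern. With $N$ denoting the number of rows plus the number of items, the answer is as follows.

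- The first $k$ patterns can be computed exactly in time $2^kN^{O(\log k)}$ (Theorem 2). This is polynomial for each fixed $k$, and quasi-polynomial for $k$ polylogarithmic in $N$.
- For fixed $\varepsilon>0$, randomized time $N^{O(\log k)}$ suffices to obtain in every prefix a fraction $1-1/e-\varepsilon$ of the best decrease of the loss (Theorem 3).
- Under ETH no exact algorithm runs in time $f(k)N^{o(\log k)}$, and under randomized ETH none runs in time $2^{o(k)}N^{O(\log k)}$ (Theorems 4 and 5).
- Under Gap-ETH no algorithm running in time $f(k)N^{o(\log k)}$ obtains a constant fraction of the best decrease (Theorem 6).

Thus, in this setting and under these hypotheses, approximation removes the factor $2^k$ but does not change the order of the exponent.

Both algorithms rest on one structural fact. Whatever $k$ patterns have been chosen, the best next pattern differs in $O(\log k)$ items from a set that can be found from the data and just *two* of the chosen patterns.

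Section 2 fixes the notation and reviews earlier work. Section 3 states the problem and prepares the tools. Section 4 locates the next pattern and derives the algorithms. Section 5 proves the lower bounds and shows that a frequency threshold makes even the first pattern NP-hard to find. Section 6 concludes.

## 2 Background and Related Work

A *data set* is a sequence $d=d_1\dots d_n$ of subsets, called rows, of a set $R$ of $m$ items. We assume $n,m\ge1$ and write $N=n+m$. It is convenient to replace frequencies by *supports*
$$s(X)=|\{j: X\subseteq d_j\}|.$$
A collection $\mathcal S$ of subsets of $R$ gives the estimates
$$\psi_{\mathcal S}(Z)=\max\bigl(\{s(Y): Z\subseteq Y\in\mathcal S\}\cup\{0\}\bigr).$$
These never exceed the true supports, and they can only decrease when $Z$ grows. Up to normalization, the mean absolute error is $\sum_{Z\subseteq R}(s(Z)-\psi_{\mathcal S}(Z))$. Hence the decrease of the loss due to $\mathcal S$ is
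$$\Delta(\mathcal S)=\sum_{Z\subseteq R}\psi_{\mathcal S}(Z).$$
Let $\Delta_k^*$ be the largest value of $\Delta$ over collections of at most $k$ sets. Logarithms are binary, $x_+=\max\{x,0\}$, and $\triangle$ is the symmetric difference. In running times, $\log k$ is to be read as $\log(k+2)$.

The greedy ordering attains $(1-1/e)\Delta^*_k$ in its prefix of length $k$ [1,2], as in the general theory of submodular maximization [3]. Other ways to summarize a frequent set collection by a few sets include covering it by their subsets [4] and clustering it around representatives [5]. Mampaey, Vreeken and Tatti [6] search for the next most informative itemset directly in the data, using a maximum entropy model and branch and bound.

The first pattern of our ordering maximizes $s(X)2^{|X|}$. Scores of this form occur in projective clustering, where they have been optimized by sampling under a minimum density assumption [7] and by branch and bound [8]. Our concern is with the later patterns, whose scores depend on all the earlier choices. We know of no previous analysis of their cost as a function of the position.

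One of our tools is a bound on the number of tolerance-closed sets [9] that lie close to a given set. It is an entropy bound in the tradition of Friedgut and Kahn [10], and we make it algorithmic by the prefix enumeration of Grohe and Marx [11]. Marx [12] used fractional covers in a related way for hypergraphs in which every vertex lies in most edges.

The lower bounds use the following hypotheses.

- *ETH* [13] asserts that, for some $\alpha>0$, 3-SAT on $\nu$ variables has no deterministic $O(2^{\alpha\nu})$ algorithm. It implies that deciding whether a graph $(V,E)$ has a clique of size $c$ cannot be done in time $f(c)|V|^{o(c)}$ [14].
- *Randomized ETH* is the same assertion for bounded-error algorithms. It implies that no such algorithm counts the independent sets of a graph with $\mu$ edges in time $2^{o(\mu)}$ [15, Theorem 1.2].
- *Gap-ETH* is due to Dinur and to Manurangsi and Raghavendra; see [16, Conjecture 2.5]. It asserts that there are $\alpha,\varepsilon_0>0$ for which no bounded-error $O(2^{\alpha\mu})$ algorithm distinguishes satisfiable 3-CNF formulas with $\mu$ clauses from those in which at most $(1-\varepsilon_0)\mu$ clauses can be satisfied.

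Throughout, $f$ is an arbitrary computable function.

## 3 Pattern Ordering without the Pattern Collection

The *gain* of $X$ with respect to $\mathcal S$ is
$$g_{\mathcal S}(X)=\Delta(\mathcal S\cup\{X\})-\Delta(\mathcal S)=\sum_{Z\subseteq X}\bigl(s(X)-\psi_{\mathcal S}(Z)\bigr)_+ .$$
We drop the subscripts when $\mathcal S$ is clear. Our computational problem is the following.

**Input:** A data set $d$ over $R$ and an integer $k\le 2^m$.

**Output:** Distinct sets $X_1,\dots,X_k\subseteq R$ such that each $X_i$ has maximum gain with respect to $\{X_1,\dots,X_{i-1}\}$.

We call this the *prefix discovery problem*. Ties may be broken in any way, and the lower bounds hold for every way of breaking them.

**Lemma 1.** *(a) For all $X,T\subseteq R$,*
$$g(T)\ge 2^{|T\setminus X|}\sum_{Z\subseteq T\cap X}\bigl(s(T)-\psi(Z)\bigr)_+ .$$
*(b) The gain $g_{\mathcal S}(X)$ can be computed in time $2^{|\mathcal S|}(N+|\mathcal S|)^{O(1)}$.*

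*Proof.* For (a), note that adding a subset of $T\setminus X$ to $Z$ does not increase $\psi(Z)$. For (b), let $\mathcal S_t=\{Y\in\mathcal S:s(Y)\ge t\}$. For $t\ge1$ we have $\psi(Z)<t$ exactly when no member of $\mathcal S_t$ contains $Z$. Inclusion–exclusion gives
$$g(X)=\sum_{t=1}^{s(X)}\ \sum_{\mathcal A\subseteq\mathcal S_t}(-1)^{|\mathcal A|}\,2^{|X\cap\bigcap\mathcal A|},$$
where the empty intersection is $R$. □

The difficulty is thus to find a short list of sets whose gains are worth computing. We begin with a counting lemma. A set $D$ is *well covered* by a family $\mathcal H$ if there is a probability distribution on $\{H\in\mathcal H:H\subseteq D\}$ under which each element of $D$ belongs to $H$ with probability at least $1/4$.

**Lemma 2.** *A family of at most $n$ finite sets well covers at most $(n2^r)^4$ sets of size $r$.*

*Proof.* Let $\mathcal F$ be the collection of these sets, and assume that it is nonempty. Order the ground set and write each $D\in\mathcal F$ as an increasing sequence. Let $p_i(D)$ be the probability that a uniformly random member of $\mathcal F$ agrees with $D$ in position $i$, given that it agrees with $D$ in all earlier positions. Then $\prod_{i=1}^r p_i(D)=1/|\mathcal F|$.

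Draw $H\subseteq D$ from the distribution that covers $D$, and let $I$ be the set of positions that $H$ occupies in $D$. The expectation of $\sum_{i\in I}\log(1/p_i(D))$ is at least $\frac14\log|\mathcal F|$. So we can assign to $D$ a pair $(H,I)$ with
$$\prod_{i\in I}p_i(D)\le|\mathcal F|^{-1/4},\qquad\text{that is,}\qquad \prod_{i\notin I}p_i(D)\ge|\mathcal F|^{-3/4}.$$

Now fix $(H,I)$ and generate a sequence from left to right. In a position in $I$, write the next element of $H$. In any other position, draw the element from its conditional distribution in $\mathcal F$ given the sequence so far, aborting if this distribution is undefined. Each $D$ assigned to $(H,I)$ is generated with probability at least $|\mathcal F|^{-3/4}$, so there are at most $|\mathcal F|^{3/4}$ such sets. There are at most $n2^r$ pairs, whence $|\mathcal F|\le n2^r|\mathcal F|^{3/4}$. □

Let $d'$ be a data set over $R$ with support function $s'$. A set $X$ is *$\frac14$-closed* in $d'$ if $s'(X)\ge1$ and $s'(X\cup\{x\})\le\frac34s'(X)$ for every item $x\notin X$.

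**Lemma 3.** *Let $d'$ have at most $n$ rows, let $C\subseteq R$, and let $r\ge0$ be an integer. In time $(n2^r)^4N^{O(1)}$ one can compute a family $\mathrm{List}(d',C,r)$ of at most $2(n2^r)^4$ sets that contains every $\frac14$-closed $X\subseteq C$ with $|C\setminus X|\le r$.*

*Proof.* If $d'$ has no rows, return the empty family. Otherwise let $\mathcal H$ consist of the sets $C\setminus d'_j$. For $X\subseteq C$, the row $d'_j$ contains $X$ exactly when $C\setminus d'_j\subseteq C\setminus X$. If $X$ is $\frac14$-closed, choosing such a row uniformly shows that $C\setminus X$ is well covered by $\mathcal H$. It therefore suffices to list the well covered sets of size at most $r$.

Let $C_t$ consist of the first $t$ items of $C$. Let $\mathcal F_t$ be the collection of subsets of $C_t$ of size at most $r$ that are well covered by $\{H\cap C_t:H\in\mathcal H\}$. By Lemma 2,
$$|\mathcal F_t|\le\sum_{j\le r}(n2^j)^4\le2(n2^r)^4.$$
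If $D\in\mathcal F_t$, then intersecting the covering sets with $C_{t-1}$ shows that $D\cap C_{t-1}\in\mathcal F_{t-1}$. So, starting from $\mathcal F_0=\{\emptyset\}$, we obtain $\mathcal F_t$ by testing each member of $\mathcal F_{t-1}$ with and without the $t$-th item. Each test is a linear program of polynomial size. □

## 4 Locating the Next Pattern

In this section $\mathcal S$ is an arbitrary collection of $k\ge0$ sets, not necessarily chosen greedily. We put
$$K=2(k+1)^2,\qquad \rho=\lceil\log(12K^3)\rceil\le 6\log(k+1)+8 .$$

The best next pattern need not be $\frac14$-closed, because the chosen patterns may already account for almost all of its support. We deal with this by removing rows. Each ordered pair $Y_1,Y_2\in\mathcal S$ defines a *frame* $(W,T,b,d')$ by
$$W=Y_1\cup Y_2,\qquad T=Y_1\cap Y_2,\qquad b=s(W),$$
where $d'$ consists of the sets $d_j\cap W$ for those rows $d_j$ that do not contain $W$. There is also the *trivial frame* $(R,\emptyset,0,d)$. In every frame the support function $s'$ of $d'$ satisfies
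$$s(X)=b+s'(X)\qquad\text{for all }X\subseteq W .$$

The next lemma says that in a suitable frame the estimates of many subsets of $X$ exceed $b$ by at most some amount $a$, while $T$ has a gain at least proportional to $a$. When $a$ is small, the data set $d'$ will describe the gain of $X$ well. When $a$ is large, $T$ will be a serious competitor of $X$, and this will force the two sets to be close.

**Lemma 4.** *Let $g(X)>0$ and $\mathcal U=\{Z\subseteq X:\psi(Z)<s(X)\}$. There are a frame with $X\subseteq W$ and an integer $a$ with $0\le a<s'(X)$ such that:*

*(i) at least $|\mathcal U|/K$ sets $Z\in\mathcal U$ satisfy $\psi(Z)\le b+a$;*

*(ii) if $a\ge1$, then $X\ne W$, $b=s(W)$, $|X\setminus T|\le\log K$, and*
$$g(T)\ge 2^{|T\setminus X|}\,a\,|\mathcal U|/K .$$

*Proof.* The family $\mathcal U$ is nonempty and is closed under taking supersets within $X$. Let $\theta$ be the least nonnegative integer such that at least $|\mathcal U|/K$ members of $\mathcal U$ have $\psi(Z)\le\theta$. If $\theta=0$, take the trivial frame and $a=0$.

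Suppose that $\theta\ge1$, so that $k\geq 1$. The family $\mathcal L=\{Z\in\mathcal U:\psi(Z)<\theta\}$ has fewer than $|\mathcal U|/K$ members. For each $Z\in\mathcal U\setminus\mathcal L$ choose $Y_1(Z)\in\mathcal S$ that contains $Z$ and has support $\psi(Z)$. Put
$$Z^+=Z\cup\bigl(X\setminus Y_1(Z)\bigr)\in\mathcal U .$$
Since $Z=Z^+\cap Y_1(Z)$, the map $Z\mapsto Z^+$ is at most $k$-to-one. Hence at least $|\mathcal U|-(k+1)|\mathcal L|\ge|\mathcal U|/2$ sets $Z\in\mathcal U\setminus\mathcal L$ have $Z^+\notin\mathcal L$. For each of them choose $Y_2(Z)\in\mathcal S$ that contains $Z^+$ and has support $\psi(Z^+)$.

One pair $(Y_1,Y_2)$ is chosen by all members of some family $\mathcal U'\subseteq\mathcal U$ with
$$|\mathcal U'|\ge|\mathcal U|/(2k^2)\ge|\mathcal U|/K .$$
Take the frame of this pair and put $a=s(Y_2)-s(W)\ge0$. As $Y_2\supseteq X\setminus Y_1$, we have $X\subseteq W$. For $Z\in\mathcal U'$ we have $b+a=s(Y_2)=\psi(Z^+)$, and so
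$$\theta\le b+a<s(X).$$
This proves (i), as well as $a<s'(X)$ and $X\ne W$.

Every $Z\in\mathcal U'$ is a subset of $T\cap X$ and has $\psi(Z)=s(Y_1)$. The $a$ rows that contain $Y_2$ but not $W$ contain $T$ but not $Y_1$. Thus $s(T)\ge s(Y_1)+a$, and Lemma 1(a) gives the bound on $g(T)$.

Finally, adding subsets of $X\setminus T$ to the members of $\mathcal U'$ produces $2^{|X\setminus T|}|\mathcal U'|$ distinct members of $\mathcal U$. Therefore $2^{|X\setminus T|}\le K$. □

**Lemma 5.** *Suppose that $X$ has maximum gain and that this gain is positive. Then in some frame one of the following holds.*

*(A) $|X\triangle T|\le\rho$.*

*(B) There are sets $X\subseteq X'\subseteq C$ such that $X'$ is $\frac14$-closed in $d'$,*
$$|X'\setminus X|\le\rho,\qquad |C\setminus X'|\le\log(2Kn),$$
*and either $C$ is a row of $d'$ or $|C\triangle T|\le\rho$.*

*Proof.* Take the frame, $\mathcal U$ and $a$ from Lemma 4. Write $G=g(X)$ and $\sigma=s'(X)$. For $t\le s(X)$ let
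$$h(t)=\sum_{Z\in\mathcal U}(t-\psi(Z))_+ ,$$
so that $G=h(b+\sigma)$. By the maximality of $G$ and Lemma 1(a),
$$G\ge 2^{|X'\setminus X|}\,h(s(X'))\qquad\text{for all }X'\supseteq X. \tag{1}$$

We first show that
$$2^{|X'\setminus X|}\,\bigl(s'(X')-a\bigr)\le K(\sigma-a)\qquad\text{whenever }X\subseteq X'\subseteq W. \tag{2}$$
Let $u=s'(X')-a$. We may assume that $u>0$. Then $\lambda=u/(K(\sigma-a))$ lies in $(0,1]$, and Lemma 4(i) gives
$$h(s(X'))\ \ge\ h(b+a)+u|\mathcal U|/K\ \ge\ \lambda\bigl(h(b+a)+(\sigma-a)|\mathcal U|\bigr)\ \ge\ \lambda G .$$
Together with (1), this proves (2).

Next we show that
$$2^{|T\setminus X|}\,a\le2K\sigma\qquad\text{if }a\ge1. \tag{3}$$
In this case $W$ is a proper superset of $X$ with support $b$. So (1) gives $G\ge2h(b)\ge2(G-\sigma|\mathcal U|)$, that is, $G\le2\sigma|\mathcal U|$. Now (3) follows from $g(T)\le G$ and Lemma 4(ii).

Let $J$ be the least integer with $(3/2)^J\ge2K$. Then $(3/2)^J<3K$ and $J<2\log(3K)$. We distinguish two cases.

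*Case 1: $a\ge\frac12(3/4)^J\sigma$.* Then $a\ge1$, and (3) yields $2^{|T\setminus X|}\le4K(4/3)^J<12K^2$. Since $|X\setminus T|\le\log K$, alternative (A) holds.

*Case 2: $a<\frac12(3/4)^J\sigma$.* Start from $X'=X$. As long as some $x\in W\setminus X'$ satisfies $s'(X'\cup\{x\})>\frac34s'(X')$, add it to $X'$. After $J$ additions we would have $s'(X')-a>\frac12(3/4)^J\sigma$, and (2) would give $(3/2)^J<2K$. So the process stops after fewer than $J\le\rho$ additions. The final set has positive support in $d'$, and no row of $d'$ has items outside $W$. Hence $X'$ is $\frac14$-closed.

If $a=0$, let $C$ be a row of $d'$ that contains $X'$. Since $s'(C)\ge1$, inequality (2) gives $2^{|C\setminus X|}\le Kn$.

If $a\ge1$, let $C=T\cup X'$. Then $|C\setminus X'|\le|T\setminus X|\le\log(2Kn)$ by (3). Moreover,
$$|C\triangle T|=|X'\setminus T|\le\log K+J\le\log(9K^3)\le\rho .$$
In both situations (B) holds. □

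Lemma 5 translates directly into an algorithm.

```
CANDIDATES(d, S)
1  for each frame (W, T, b, d')
2      output every X with |X △ T| ≤ ρ
3      for each C that is a row of d' or satisfies |C △ T| ≤ ρ
4          for each X' in List(d', C, ⌊log(2Kn)⌋)
5              output every X ⊆ X' with |X' \ X| ≤ ρ
```

**Theorem 1.** *For every collection $\mathcal S$ of $k$ sets, CANDIDATES runs in time $n^{O(1)}(m+1)^{O(\log k)}$. If some set has positive gain, the output includes every set of maximum gain.*

*Proof.* Correctness follows from Lemmas 3 and 5. There are $k^2+1$ frames, and at most $(m+1)^\rho$ sets lie within distance $\rho$ of any given set. Each call to List takes time $(2Kn^2)^4N^{O(1)}$. The factors polynomial in $k$ are absorbed by $(m+1)^{O(\log k)}$. □

**Theorem 2.** *The prefix discovery problem can be solved deterministically in time $2^kn^{O(1)}(m+1)^{O(\log k)}$.*

*Proof.* In each step run CANDIDATES, compute the gains by Lemma 1(b), and choose a best candidate. If no candidate has positive gain, then all gains are zero and any unused set may be chosen. □

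The factor $2^k$ comes only from evaluating the gains, and sampling removes it.

**Theorem 3.** *Given $d$ and $\varepsilon\in(0,1)$, a randomized algorithm produces distinct sets $X_1,X_2,\dots$, the first $k$ of them in time $\varepsilon^{-2}n^{O(1)}(m+1)^{O(\log k)}$. With probability at least $2/3$,*
$$\Delta(\{X_1,\dots,X_k\})\ge(1-1/e-\varepsilon)\,\Delta^*_k$$
*holds for all $k$ simultaneously.*

*Proof.* Find $X_1$ exactly. Its gain is $\Delta_1^*=\max_X s(X)2^{|X|}$. In step $i\ge2$, consider the unused sets output by CANDIDATES together with one arbitrary unused set. By Theorem 1, one of them has maximum gain.

The gain of $X$ is the expectation of $2^{|X|}(s(X)-\psi(Z))_+$ for a uniformly random $Z\subseteq X$, and this variable lies in $[0,\Delta_1^*]$. If there are $M$ sets to consider, Hoeffding's inequality shows that $O(i^4\varepsilon^{-2}\log(2iM))$ samples per set estimate all gains to within $\varepsilon\Delta_1^*/(4i^2)$, except with probability $1/(6i^2)$. Choose a set with the largest estimate. With probability at least $2/3$, every step $i$ misses the maximum gain by at most $\varepsilon\Delta^*_1/(2i^2)$.

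Fix $k$ and let $\delta_i=\Delta_k^*-\Delta(\{X_1,\dots,X_i\})$. Since the estimates are maxima, $\Delta(\mathcal S^*)\le\Delta(\mathcal S)+\sum_{X\in\mathcal S^*}g_{\mathcal S}(X)$ for all $\mathcal S$ and $\mathcal S^*$. So the maximum gain in step $i$ is at least $\delta_{i-1}/k$, as in [1,3], and
$$\delta_i\le(1-1/k)\,\delta_{i-1}+\varepsilon\Delta^*_1/(2i^2).$$
It follows that $\delta_k\le\Delta_k^*/e+\varepsilon\Delta^*_1\le(1/e+\varepsilon)\Delta_k^*$. □

## 5 Lower Bounds: Exact and Approximate Orderings

For a set $D$ of vertices of a graph, let $w(D)$ be the number of edges with both ends in $D$. The reductions for the exact problem need control over the beginning of the ordering, which the following lemma provides.

**Lemma 6.** *Take a data set over $A$, sets $Y_1,\dots,Y_\kappa\subseteq A$, and an integer $\tau\ge1$. For each $i$ add $\tau$ copies of the row $\hat Y_i=Y_i\cup P_i$. Here the $P_i$ are disjoint sets of new items with $2^{|P_i|}>n2^{|A|}+1$, and $n$ is the resulting number of rows.*

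*Then the first $\kappa$ patterns are the sets $\hat Y_i$ in some order. After them only subsets of $A$ can have positive gain. For $Z\subseteq A$, the estimate $\psi(Z)$ is then $\tau$ if some $Y_i$ contains $Z$, and $0$ otherwise.*

*Proof.* Suppose that only sets $\hat Y_i$ have been chosen so far. An unchosen $\hat Y_i$ has gain at least $2^{|P_i|}-1$, whereas a subset of $A$ has gain at most $n2^{|A|}$. Any other set of positive support is a subset of some $\hat Y_i$ that meets $P_i$, and so has support $\tau$. Its gain is zero if $\hat Y_i$ has been chosen. Otherwise its gain is smaller than that of $\hat Y_i$, unless it equals $\hat Y_i$. The claims follow by induction. □

**Theorem 4.** *Under ETH, the prefix discovery problem cannot be solved in time $f(k)N^{o(\log k)}$.*

*Proof.* Let $(V,E)$ be a graph and $2\le c\le|V|$. We construct a data set in which a pattern in position $2^{O(c)}$ reveals a densest subgraph on $c$ vertices. Put
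$$M=2^{c+4},\qquad\tau=M(c-\tfrac32),\qquad\kappa=(2c+4)4^c .$$
Let $A$ be the disjoint union of $V$ and blocks $B_1,\dots,B_\kappa$ of $2c$ items each. Take $M$ copies of $A\setminus\{v\}$ for each vertex $v$, and one copy of $A\setminus\{u,v\}$ for each edge $uv$. Apply Lemma 6 with $Y_i=A\setminus B_i$.

Consider step $\kappa+1$ and a set $X=A\setminus(D\cup Q)$, where $D\subseteq V$ and $Q\subseteq A\setminus V$. Let $j=|D|$, and let $\beta$ be the number of blocks contained in $Q$. Then
$$s(X)=Mj+w(D)+\tau\beta .$$
We measure gains in the unit $\omega=M2^{|A|-c}$.

First let $Q=\emptyset$. The fraction of the subsets of $X$ that meet every block is
$$\pi=(1-4^{-c})^\kappa\le2^{-2c-4}.$$
These subsets have estimate $0$, and the others have estimate $\tau$. Hence
$$g(X)=2^{|A|-j}\bigl((s(X)-\tau)_++\pi\min\{s(X),\tau\}\bigr). \tag{4}$$
Using $w(D)\le\binom j2\le 2^j$ and $\tau\le Mc$, we get
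$$0\ \le\ \frac{g(X)}{\omega}-2^{c-j}\bigl(j-c+\tfrac32\bigr)_+\ \le\ \frac{2^c}{M}+2^c\pi c\ \le\ \frac18 .$$
The subtracted term equals $3/2$ for $j=c$ and is at most $5/4$ for all other $j$. So among the sets with $Q=\emptyset$ the best ones have $j=c$, and their gain is at least $3\omega/2$. By (4) they are exactly those that maximize $w(D)$ subject to $|D|=c$.

If $Q\ne\emptyset$ and $\beta=0$, then $X\cup Q$ has the same support as $X$. By Lemma 1(a) it has at least twice the gain, so $X$ is not chosen.

If $\beta\ge1$, then
$$g(X)\le s(X)2^{|A|-j-2c\beta}\le2^{|A|-2c}(M+\tau)\le c2^{-c}\omega\le\omega/2,$$
and again $X$ is not chosen.

Thus the pattern in position $k=\kappa+1$ tells whether the graph has a clique of size $c$. The data set has $N\le2^{O(c)}|V|^2$, and $\log k=O(c)$. The assumed algorithm would therefore decide the clique problem in time $f'(c)|V|^{o(c)}$ for a computable $f'$, contrary to [14]. □

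**Theorem 5.** *Under randomized ETH, the prefix discovery problem cannot be solved in time $2^{o(k)}N^{O(\log k)}$.*

*Proof.* We use such an algorithm to count the independent sets of a graph with $\mu\ge1$ edges. Each isolated vertex only doubles the count, so we may assume that there is exactly one. The vertex set $V$ then has size $\nu$ with $3\le\nu\le2\mu+1$, and the count is even.

Let $\mathcal F$ consist of the sets $V\setminus\{u,v\}$ for the edges $uv$. Let $x$ be the number of subsets of $V$ contained in a member of $\mathcal F$. These are the sets that are not vertex covers, so $2^\nu-x$ is the number of independent sets. In particular, $x$ is even and $0<x<2^\nu$.

Let $V'$ be a disjoint copy of $V$, and read its subsets as $\nu$-bit numbers. Fix an odd $y$ with $0<y<2^\nu$. For each 1-bit of $y$, form a set by keeping the higher bits, clearing that bit and setting all lower bits. This gives a family $\mathcal F_y$ of at most $\nu$ proper subsets of $V'$. The sets contained in a member of $\mathcal F_y$ are exactly the $y$ numbers smaller than $y$.

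Let $\kappa=|\mathcal F|+|\mathcal F_y|$ and $M=\kappa+3$. Take $M$ copies of the row $V$ and $M$ copies of the row $V'$. Apply Lemma 6 to the members of $\mathcal F$ and $\mathcal F_y$, with $A=V\cup V'$ and $\tau=1$. In step $\kappa+1$ we have
$$g(V)=M2^\nu-x,\qquad g(V')=M2^\nu-y,$$
and both exceed $(M-1)2^\nu$. Any other set of positive gain is a proper subset of $V$ or of $V'$. Its gain is at most
$$\max\{(M+\kappa)2^{\nu-1},\,2M+\kappa\}<(M-1)2^\nu,$$
where the second term accounts for the empty set.

So the pattern in position $\kappa+1$ is $V$ if $x<y$ and $V'$ if $x>y$. Binary search finds $x$ with at most $\nu$ calls, each having $k=O(\mu)$ and $N=\mu^{O(1)}$. The total time is $2^{o(\mu)}$, contrary to [15]. □

For approximate orderings we need a gap version of the clique problem with a tight exponent. The construction below is a randomized graph product in the sense of Berman and Schnitger [17]. Such products were used under Gap-ETH in [16]. A tight exponent for approximating densest subgraphs was obtained in [18] under a planted clique hypothesis. We need it under Gap-ETH, although only for a small constant gap, so we give a proof.

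**Lemma 7.** *For every $\varepsilon_0\in(0,1)$ there are constants $C\ge1$ and $\delta\in(0,1)$ with the following property. Let $c\ge1/\delta$ be a fixed integer. From a 3-CNF formula with $\mu$ clauses one can construct, by a randomized algorithm running in time polynomial in $\mu$ and $L$, a graph $\Gamma$ with $L$ vertices, where $c\le L\le5c\,2^{4C\mu/c}$. For large $\mu$, each of the following holds with probability at least $9/10$.*

*(a) If the formula is satisfiable, then $\Gamma$ has a clique of size $c$.*

*(b) If at most $(1-\varepsilon_0)\mu$ clauses can be satisfied, then every set $D$ of $c$ vertices has $w(D)\le(1-\delta)\binom c2$.*

*Proof.* Repeat literals so that each clause has three. Let $\Gamma_0$ be the graph on the $3\mu$ literal occurrences in which two occurrences are adjacent if they are in the same clause or contradict each other. It has an independent set of size $\mu$ in case (a), and none larger than $(1-\varepsilon_0)\mu$ in case (b). Put
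$$C=\lceil3/\varepsilon_0\rceil,\qquad\delta=\frac{16^{-C}}{2C^2},\qquad p=\frac Cc,\qquad q=(1-p)^c,\qquad L=\lceil4c(1-p)^{-2\mu}\rceil .$$
Since $p\le1/2$, we have $4^{-p}\le 1-p\le e^{-p}$. This gives $4^{-C}\le q\le e^{-C}$ and the bound on $L$.

Choose sets $A_1,\dots,A_L$ by putting each vertex of $\Gamma_0$ into each set independently with probability $p$. Distinct indices $i,j$ are adjacent in $\Gamma$ if $A_i\cup A_j$ is independent in $\Gamma_0$.

In case (a), fix an independent set of size $\mu$. The number of sets $A_i$ contained in it is binomial with mean at least $4c$. By Chebyshev's inequality it is smaller than $c$ with probability at most $4/(9c)<1/10$. These indices form a clique.

In case (b), suppose that some set $D$ violates the conclusion. Let $B$ be the set of pairs $(i,j)\in D^2$ that are equal or nonadjacent, and let $\Lambda=\bigcup_{i\in D}A_i$. Then $|B|\le c+\delta c^2\le2\delta c^2$. We bound the probability of each fixed outcome $(D,B,\Lambda)$.

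Fix a maximal matching in the subgraph of $\Gamma_0$ induced by $\Lambda$, and let $t$ be its size. The unmatched vertices are independent, so
$$|\Lambda|\le(1-\varepsilon_0)\mu+2t .$$
The outcome requires two kinds of events.

- Each vertex outside $\Lambda$ is missed by all $A_i$ with $i\in D$. This has probability $q$.
- For each matching edge $uv$ there is a pair $(i,j)\in B$ with $u\in A_i$ and $v\in A_j$. This has probability at most $|B|p^2\le2\delta C^2\le q^2$.

These events concern disjoint sets of vertices of $\Gamma_0$, so they are independent. The outcome therefore has probability at most
$$q^{3\mu-|\Lambda|+2t}\le q^{(2+\varepsilon_0)\mu}.$$
There are at most $L^c\le(5c)^cq^{-2\mu}$ choices of $D$, at most $2^{c^2}$ choices of $B$, and $8^\mu$ choices of $\Lambda$. So the probability of a violation is at most
$$(5c)^c2^{c^2}(8q^{\varepsilon_0})^\mu\le(5c)^c2^{c^2}(8e^{-3})^\mu,$$
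which tends to zero as $\mu$ grows. □

**Theorem 6.** *Assume Gap-ETH and fix $\gamma\in(0,1]$. No randomized algorithm running in time $f(k)N^{o(\log k)}$ finds, with probability at least $2/3$, a collection $\mathcal S$ of at most $k$ sets with $\Delta(\mathcal S)\ge\gamma\Delta_k^*$.*

*Proof.* Take $\varepsilon_0$ from Gap-ETH and $C,\delta$ from Lemma 7. Fix an integer $r$ with $2(1-\delta/2)^r<\gamma/2$. Let $c\ge\max\{1/\delta,4r+1\}$ be a large constant, and put $k=2^c$.

Given a formula, construct $\Gamma$, and reject if it has no edges. Let $R$ be the vertex set of $k$ disjoint copies of $\Gamma$. For every ordered $r$-tuple of edges of this graph, repetitions allowed, take as a row the set of vertices that lie on none of these edges. Then
$$s(R\setminus D)=w(D)^r .$$
Note that $2^{-|R|}\Delta(\mathcal S)$ is the expectation of $\psi_{\mathcal S}(Z)$ for a uniformly random $Z\subseteq R$. Also, $Z\subseteq R\setminus D$ has probability $2^{-|D|}$. Write $\Omega=\binom c2^r$.

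Suppose that $\Gamma$ has a clique of size $c$. Choose the complements of its $k$ disjoint copies. With probability $1-(1-1/k)^k\ge1/2$, one of them contains $Z$. Hence
$$2^{-|R|}\Delta_k^*\ge\Omega/2 . \tag{5}$$

Suppose instead that the conclusion of Lemma 7(b) holds. Let $w_j$ be the maximum of $w(D)$ over the sets $D\subseteq R$ of size $j$. Consider a set $D$ of size $c$ whose largest part within one copy has $\lambda c$ vertices. Every vertex of $D$ has at most $\lambda c-1$ neighbours in $D$, so $w(D)\le\lambda\binom c2$. Counting the largest part and the remainder separately gives $w(D)\le\bigl((1-\delta)+(1-\lambda)\bigr)\binom c2$. The average of these two bounds shows that
$$w_c\le(1-\delta/2)\tbinom c2 .$$

Deleting a vertex of least degree shows that $w_{j+1}\le w_j(j+1)/(j-1)$. For $j\ge c\ge4r+1$ this gives $w_{j+1}^r\le2w_j^r$, and therefore $2^{-j}w_j^r\le2^{-c}w_c^r$.

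Now let $\mathcal S$ be any collection of at most $k$ sets. Its members $R\setminus D$ with $|D|\le c$ give estimates of at most $w_c^r$. Each other member adds at most $2^{-c}w_c^r$ to the expectation of $\psi_{\mathcal S}(Z)$. Thus
$$2^{-|R|}\Delta(\mathcal S)\le w_c^r+k2^{-c}w_c^r\le2(1-\delta/2)^r\,\Omega<\gamma\Omega/2 . \tag{6}$$

Run the assumed algorithm three times and evaluate its outputs by Lemma 1(b). Accept if one of them has $2^{-|R|}\Delta(\mathcal S)\ge\gamma\Omega/2$. By (5), (6) and Lemma 7, this decides the gap problem with error probability less than $1/3$.

For fixed $c$ we have $N=O((kL)^{2r})=O(2^{8Cr\mu/c})$, where $C$ and $r$ do not depend on $c$. The running time is a constant depending on $c$ times $\mu^{O(1)}N^{o(c)}$. For sufficiently large $c$ this is $O(2^{\alpha\mu})$, contrary to Gap-ETH. □

**Corollary 1.** *Under Gap-ETH, no algorithm outputs itemsets with polynomial delay so that every prefix achieves a fixed positive fraction of the best decrease of the loss.*

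Finally, we explain why we have worked without a frequency threshold. A threshold makes the collection smaller, but it makes the discovery problem harder.

**Proposition 1.** *If the pattern collection consists of the sets whose support reaches a threshold given in the input, then finding the first pattern is NP-hard.*

*Proof.* Let $(V,E)$ be a graph, $2\le c\le|V|$, and $M=|V|^2$. Take $M$ copies of $V\setminus\{v\}$ for each vertex $v$ and one copy of $V\setminus\{u,v\}$ for each edge $uv$. Use the threshold $Mc$. We have $s(V\setminus D)=M|D|+w(D)$ and $w(D)<M$, so $V\setminus D$ is frequent exactly when $|D|\ge c$.

All subsets of a frequent set are frequent, so the first pattern maximizes $s(X)2^{|X|}$ among the frequent sets. For $|D|=j>c$,
$$s(V\setminus D)\,2^{-j}<M(j+1)2^{-j}\le Mc\,2^{-c}.$$
Hence the first pattern is the complement of a set of $c$ vertices that spans the largest number of edges. □

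## 6 Conclusions

We have determined how the cost of the pattern ordering grows along the ordering, for the collection of all itemsets with maximum superset estimates and the mean absolute error. Exact discovery does not require mining the collection, because every best next pattern appears in a list of size $N^{O(\log k)}$. The logarithmic exponent is necessary for the exact ordering under ETH, and for every constant-factor approximation under Gap-ETH. The additional cost of exactness is a counting problem exponential in $k$, which is unavoidable under randomized ETH.

The results concern worst-case complexity. We have not optimized the constants in the exponents or run experiments, and the algorithm as stated is not meant for practical use. It would be useful to turn Lemmas 4 and 5 into pruning rules for a branch-and-bound search. We also do not know whether the same exponent suffices for the squared error, where the contribution of a subset to the gain depends on its true support as well as on its current estimate.
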